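# Causal Transformers Need Polynomial Size for In-Context Gaussian Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-head softmax transformer can solve Gaussian kernel ridge regression (KRR) in context by running Richardson iteration, with depth logarithmic in the accuracy. That construction lets the examples attend to one another in both directions, whereas GPT-style models are causal. We prove that the difference is essential.

Let $N$ be the number of examples and $P$ the total size of the attention layers. Our lower bounds allow any division of $P$ between depth and width, and MLPs of any size. On Gaussian-process tasks over a high-dimensional sphere, the weights that a causal transformer gives to the labels have squared error at least $N^{-o(1)}/P$ for all $P\le N^{1/2-o(1)}$, up to factors logarithmic in the network's sensitivity to perturbations. For networks linear in the labels, the same bound holds for the excess pretraining loss, and we construct causal networks with excess loss $N^{o(1)}/\sqrt P$. Bidirectional networks achieve $\exp(-P/N^{o(1)})$ with high probability. In the worst case, with no restriction on the weights, inverse-polynomial relative error requires causal size $\widetilde\Omega(\sqrt N)$, while polylogarithmic bidirectional size suffices. Closing this gap with pause tokens takes $\widetilde\Theta(N)$ of them.

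## 1 Introduction

A transformer trained on many regression tasks can solve a new task from the examples in its prompt (Garg et al., 2022). The usual explanation is that its layers execute a numerical algorithm. For linear regression, the candidates include gradient descent (von Oswald et al., 2023) and Newton-type methods (Fu et al., 2024).

Yan, Li, Kulick and Tang (2026) carried this explanation to a nonlinear problem. They showed that softmax attention supplies the matrix-vector product in a preconditioned Richardson iteration for the Gaussian kernel system $(K+\lambda I)w=y$. Each token stores one dual coefficient, so the token dimension does not grow with the prompt. They also found that trained GPT-2-style models approach KRR layer by layer. They left open whether such models use this solver.

Their construction and their experiments use different masks. The construction is bidirectional, and the trained models are causal. For linear regression this matters little, since a token can keep a private copy of the parameter vector. For kernel regression, the second Richardson iterate already contributes the term

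$$
\sum_{i<j}\mathcal K(a,x_i)\,\mathcal K(x_i,x_j)\,y_j
$$

to the prediction at a test input $a$. Under a causal mask, token $i$ never sees $y_j$ and token $j$ never sees $a$. This blocks the known construction. The question we study is whether some other algorithm gets around the obstacle, perhaps by using many more layers.

We show that it cannot be avoided. Call a causal transformer a *decoder* and an unrestricted one an *encoder*. Our contributions are as follows.

- **A power-law lower bound on the pretraining distribution** (Theorem 1; Appendix B). For spherical inputs and Gaussian-process labels, the error in a decoder's label weights decreases at most inversely with its size, until the size reaches $N^{1/2-o(1)}$. This yields lower bounds on the excess pretraining loss.

- **A polynomial lower bound for arbitrary weights** (Theorem 2; Appendix C). In the bounded-data setting of Yan et al., a decoder needs size $\widetilde\Omega(\sqrt N)$ to match the accuracy of $O(\log N)$ Richardson steps. This holds at infinite precision and for arbitrary locally Lipschitz tokenwise maps.

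- **Constructions that establish the separation** (Theorem 3; Appendix D). Encoders converge exponentially in both settings. At a fixed noise level they need depth only $N^{o(1)}\log(1/\epsilon)$ on typical spherical inputs, where the bound of Yan et al. is $O(N\log(N/\epsilon))$. Decoders attain a power law, and they match encoders when given a nearly linear number of pause tokens.

## 2 Related work

**Kernel regression in context.** Cheng et al. (2024) relate attention to functional gradient descent. Yan et al. (2026) and Kang et al. (2026) implement Richardson iteration with bidirectional attention among the examples. Our constructions build on the attention scores and the dummy token of Yan et al.

**Causal and bidirectional attention.** Ding et al. (2024) show that a particular construction for linear regression becomes suboptimal under a causal mask. Their result does not cover other parameter choices. Ewer et al. (2024) give a separation that rests on a conjecture. Kozachinskiy (2024) proves infinite-precision lower bounds for one layer. Prompt repetition (Springer et al., 2025) and pause tokens (Goyal et al., 2024) are known ways to strengthen decoders in practice.

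The closest lower bound is due to Chen, Peng and Wu (2024). For an $L$-fold composition task with $L=\widetilde O(\log\log N)$, they show that an $L$-layer decoder needs $N^{2^{-4L}}$ bits per token. One more layer makes their task easy. We use their observation that early tokens cannot remember what later tokens asked them. Our task is numerical, so the results are not formally comparable, but our exponent does not deteriorate with depth. We know of no earlier polynomial separation between softmax encoders and decoders that is uniform in depth.

**Techniques.** Our division of the prompt into prefix, suffix and test input follows the multiphase problem of Pătraşcu (2010). For its Boolean version, the known general lower bounds are polylogarithmic (Ko, 2026). Frandsen, Hansen and Miltersen (2001) obtain polynomial bounds for dynamic algebraic problems by incompressibility, and Abelson (1980) uses derivatives to bound real-valued communication. The ghost-sample step in Appendix B follows Steinke and Zakynthinou (2020). Our step-size schedule adapts ideas of Kelner et al. (2022) and Agarwal et al. (2021) to the clustered kernel spectra described by Ghorbani et al. (2021).

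## 3 Preliminaries

### 3.1 Transformers

A prompt occupies positions $0,\dots,N+T$. Position $0$ is a start token, position $i\in[N]$ holds $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, and position $N+1$ holds the test input $a$. The remaining $T-1\ge0$ positions are pause tokens, which hold no data. Unmarked norms are Euclidean norms or the corresponding operator norms.

**Definition 1 (Transformer).** The initial state of each position is a function of its data. In each of $L$ layers, each of $H$ heads computes $q_i,k_i,v_i\in\mathbb R^{d_h}$ from the state of position $i$ and outputs

$$
\frac{\sum_{j\in\mathcal V_i}e^{\langle q_i,k_j\rangle}v_j}{\sum_{j\in\mathcal V_i}e^{\langle q_i,k_j\rangle}} .
$$

The nonempty set $\mathcal V_i$ of visible positions is fixed and may depend on the layer and head. The new state of a position is a function of its old state and its head outputs. The prediction $F$ is a function of the final state of the last position. All these tokenwise functions are arbitrary locally Lipschitz maps, and they may depend on the layer and position.

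The transformer is a *decoder* if $\mathcal V_i\subseteq\{0,\dots,i\}$ throughout. Its *size* is

$$
P=LH(d_h+2)^2 .
$$

The definition covers residual connections, layer normalization, absolute and rotary positional encodings, and MLPs of any width and depth. For a standard model of dimension $D=Hd_h$, we have $P\le9LD^2$.

**Definition 2 (Stability).** A *$\xi$-perturbed run* adds an arbitrary error of norm at most $\xi$ to each label and each head output. For $\Lambda\ge1$, a transformer is *$\Lambda$-stable* at a prompt if:

1. all queries, keys and values have norm at most $\Lambda$;
2. for $\xi\le1/\Lambda$, every $\xi$-perturbed run changes each query, key and value, and the prediction, by at most $\Lambda\xi$.

Thus $\log\Lambda$ bounds the number of digits lost to rounding. On a compact set of prompts, every transformer is $\Lambda$-stable for some finite $\Lambda$, because it is a composition of locally Lipschitz maps.

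### 3.2 In-context learning for kernel ridge regression

**Kernel ridge regression.** Let $\mathcal K(x,x')=\exp(-\|x-x'\|^2/2)$, $K=(\mathcal K(x_i,x_j))_{ij}$ and $k_a=(\mathcal K(a,x_i))_i$. The KRR prediction is

$$
f^*=\langle g(a),y\rangle,\qquad g(a)=(K+\lambda I)^{-1}k_a .
$$

We call $g(a)=\nabla_yf^*$ the *label weights*. For inputs $X=(x_i)$, the posterior covariance is $c_X(a,b)=\mathcal K(a,b)-k_a^\top(K+\lambda I)^{-1}k_b$. It is a positive semidefinite kernel, so

$$
\lambda\|g(a)\|^2\le k_a^\top(K+\lambda I)^{-1}k_a\le1 . \tag{1}
$$

If one more input $x$ is added to $X$, Gaussian conditioning gives

$$
c_{X\cup x}(a,b)=c_X(a,b)-\frac{c_X(a,x)c_X(x,b)}{c_X(x,x)+\lambda},
\qquad
\text{label weight of }x=\frac{c_X(a,x)}{c_X(x,x)+\lambda}. \tag{2}
$$

**The pretraining distribution.** We use the spherical task family of Yan et al. The inputs $x_1,\dots,x_N,a$ are independent and uniform on the unit sphere in $\mathbb R^d$. The labels are $y_i=f(x_i)+\sigma\varepsilon_i$, where $f\sim\mathrm{GP}(0,\mathcal K)$ and the $\varepsilon_i$ are independent standard Gaussians. With $\lambda=\sigma^2$, the predictor $f^*$ is Bayes optimal.

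A measurable set $\mathcal E$ of input configurations $(X,a)$ is *typical* if it has probability at least $1-1/N$. Given such a set, define

$$
\mathrm{Risk}=\mathbb E\big[\mathbf 1_{\mathcal E}(F-f^*)^2\big],
\qquad
\mathrm{WErr}=\mathbb E\big[\mathbf 1_{\mathcal E}\|\nabla_yF-g(a)\|^2\big].
$$

The gradient exists almost everywhere. When $\mathcal E$ contains all configurations, $\mathrm{Risk}$ is the excess of the squared pretraining loss over the Bayes loss.

## 4 Main Results: The Cost of the Causal Mask

**Assumption (GP).** Prompts follow the pretraining distribution, $\sigma>0$ is fixed, and $d=d(N)$ satisfies $\ln\ln N\ll\ln d\ll\ln N$. For example, one may take $d=\lceil e^{\sqrt{\ln N}}\rceil$.

All results hold for sufficiently large $N$, with a threshold independent of the network. Factors $N^{o(1)}$ never depend on the network.

**Theorem 1 (Pretraining distribution).** *Under (GP), there is $\omega=N^{o(1)}$ with the following property. Suppose a decoder is $\Lambda$-stable at all prompts with inputs in a typical set $\mathcal E$ and $\|y\|_\infty\le\ln N$. Put $S=P\ln(N\Lambda)$. If $S^2T\le N/\omega$, then*

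$$
\mathrm{WErr}\ge\frac1{\omega S},
\qquad
\mathrm{Risk}\ge\frac1{\omega N^3\Lambda^{14}} . \tag{3}
$$

*If $F$ is affine in $y$, then $\mathrm{Risk}\ge\sigma^2/(\omega S)$. If $F$ is $C^2$ in $y$ and $\mathbb E[\mathbf 1_{\mathcal E}\|\nabla_y^2F\|_{\mathrm F}^2]\le Q$, then*

$$
\mathrm{Risk}\ge\min\Big\{\frac{\sigma^2}{2\omega S},\ \frac1{4Q\omega^2S^2}\Big\}. \tag{4}
$$

**Theorem 2 (Arbitrary weights).** *Let $d\ge10\ln^3N$ and $1/N\le\lambda\le N$. For every decoder with $P^2T\le N/\ln^2N$, there is a prompt with inputs in the unit ball and $0<\|y\|_\infty\le1$ such that*

$$
|F-f^*|\ge N^{-15}\|y\|_\infty .
$$

*If the decoder is $\Lambda$-stable whenever the inputs are in the unit ball and $\|y\|_\infty\le1$, the prompt can be chosen with $\|y\|_\infty=N^{-15}/(20\Lambda^7)$.*

**Theorem 3 (Constructions).** *Let $0<\epsilon\le1/2$. The following transformers exist, with $d_h=d+3$, one-hidden-layer ReLU MLPs, and predictions linear in $y$.*

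*(a) For $\lambda=\lambda_0N$ with $\lambda_0\in(0,1]$ fixed: a single-head encoder with $T=1$ and $L=O(\ln(N/\epsilon))$, such that $|F-f^*|\le\epsilon\|y\|_\infty$ for all inputs in the unit ball.*

*(b) Under (GP): a single-head encoder with $T=1$ and $L\le N^{o(1)}\ln(1/\epsilon)$, with the same guarantee on a typical set.*

*(c) In both settings: a two-head decoder with the same guarantee, the same depth bound, and $T=O(NL)$.*

*(d) Under (GP), for every $h\in[N]$: a decoder with $T=1$, $P\le N^{o(1)}h^2$ and $\mathrm{Risk}\le N^{o(1)}/h$ on a typical set.*

*Each network is $(NL)^{O(1)}$-stable on the stated inputs when $\|y\|_\infty\le\ln N$.*

**Power law against exponential convergence.** Consider networks with $T=1$ that are linear in the labels and $N^{O(1)}$-stable. For $P\le N^{1/2-o(1)}$, Theorems 1 and 3 show that the best risks at size $P$ satisfy

$$
\frac{N^{-o(1)}}{P}\le\mathrm{Risk}_{\mathrm{decoder}}\le\frac{N^{o(1)}}{\sqrt P},
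\qquad
\mathrm{Risk}_{\mathrm{encoder}}=O\big(e^{-P/N^{o(1)}}\big).
$$

By (4), a smooth decoder can escape a power law only by having large curvature in the labels, although the target has none.

**Richardson iteration and pause tokens.** Take $\lambda=\lambda_0N$ and $d=\lceil10\ln^3N\rceil$. Then $O(\log N)$ Richardson steps reach relative error $N^{-16}$, and an encoder of polylogarithmic size does so too. By Theorem 2, a decoder without pause tokens needs size greater than $\sqrt N/\ln N$. For a decoder of polylogarithmic size, $\widetilde\Theta(N)$ pause tokens are necessary and sufficient.

**Standard GPT-2 blocks.** For the usual architecture, stability follows from a bound on the weights.

**Corollary 4.** *Assume (GP). Consider a decoder with $T=1$, an affine embedding and readout, and $L$ pre-LayerNorm blocks of dimension $D$ with ReLU or GELU MLPs. Suppose that all widths, all parameter magnitudes, and the inverse of the LayerNorm stabilizing constant are at most $N^{O(1)}$. If $LD\le N^{1/4-c}$ for a fixed $c>0$, then*

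$$
\mathrm{WErr}\ge N^{-o(1)}(LD)^{-2},\qquad \mathrm{Risk}\ge N^{-O(L)} .
$$

*Proof.* LayerNorm bounds all queries, keys and values by $N^{O(1)}$, including in perturbed runs. Each sublayer is therefore $N^{O(1)}$-Lipschitz in the maximum norm over positions. Hence $\Lambda=N^{O(L)}$ and $S=O(L^2D^2\ln N)$. Apply Theorem 1. ∎

In this range, the doubly exponential convergence of Newton-type methods is therefore impossible.

**Idea of the proofs.** Fix $R$ test inputs and the last $m$ examples. Their label weights form an $R\times m$ matrix that depends on the earlier examples. A small change in a late label moves the attention queries slightly and leaves all earlier keys and values fixed. The decoder's version of this matrix is then determined by $(m+RT)P$ numbers (Appendix A). The true matrix has about $Rm$ degrees of freedom, even when $Rm$ is close to $N$. We prove this with an information bound in Appendix B and with the Borsuk–Ulam theorem in Appendix C.

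## 5 Discussion

Storing one dual coefficient per token is efficient because new labels can revise old coefficients. A causal mask prevents this revision, and our results show that no other algorithm restores the efficiency. Richardson iteration can describe bidirectional models, but it cannot describe small causal models on long prompts.

The theorems are asymptotic and require growing dimension. They do not apply to the models trained by Yan et al., where $N=40$, $d=5$, and the whole prompt fits in one 256-dimensional state.

Two questions remain open. The first is the exact exponent of the power law, which lies between $1/2$ and $1$. The second is whether the power law for the excess loss holds without a curvature condition. For general decoders we prove it only for the label weights, and our bound on the loss depends polynomially on $\Lambda$.

## Appendix A. Replaying a Decoder from a Short Record

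Fix $1\le m<N$. Positions $0,\dots,N-m$ form the *prefix*, and all other positions are *late*. The last $m$ examples form the *suffix*, with inputs $b_1,\dots,b_m$. We write $\mathbf e_j$ for the coordinate vector of the $j$-th suffix label. Given test inputs $a_1,\dots,a_R$, let $G_{rj}$ be the label weight of $b_j$ at $a_r$.

In a decoder, the keys and values of the prefix do not depend on late data. Consider a head at a late position that sees a nonempty set $\mathcal U$ of prefix positions, and define

$$
\mathcal A(q)=\left(\ln\sum_{i\in\mathcal U}e^{\langle q,k_i\rangle},\
\frac{\sum_{i\in\mathcal U}e^{\langle q,k_i\rangle}v_i}{\sum_{i\in\mathcal U}e^{\langle q,k_i\rangle}}\right).
$$

Write $\mathcal A(q)=(\ell,\bar v)$, and let $(\ell',\bar v')$ be the corresponding quantities for the visible late positions. The head outputs

$$
\bar v'+\frac{\bar v-\bar v'}{1+e^{\ell'-\ell}}, \tag{5}
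$$

or $\bar v$ if it sees no late position.

The *record* of a prompt consists of its suffix labels and, for each such head, the triple $(q_0,\mathcal A(q_0),\mathrm D\mathcal A(q_0))$. Here $q_0$ is the query that the head actually uses. A triple has $d_h^2+3d_h+1$ entries, so the record has at most $P$ entries per late position. By causality, the entries at suffix positions do not depend on the test input. Therefore

$$
\text{the records for }R\text{ test inputs together comprise at most }(m+RT)P\text{ numbers.} \tag{6}
$$

Fix $\delta>0$. Given an approximate record, the suffix inputs and the test input, define $\mathrm{Replay}_j$ as follows. Add $\delta$ to the $j$-th recorded label, or to no label if $j=0$. Then run the decoder on the late positions, replacing each $\mathcal A$ in (5) by the affine Taylor polynomial specified by its recorded triple. The replay uses no other information about the prefix.

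**Lemma 5.** *Let $\pi$ be a prompt, let $\pi_j$ be obtained by adding $\delta\mathbf e_j$ to its labels, and put $\pi_0=\pi$. Suppose that the decoder is $\Lambda$-stable at $\pi_j$ and $\delta\le1/(20\Lambda^6)$. If the approximate record is within distance $\delta^2$ of the record of $\pi$, then*

$$
|\mathrm{Replay}_j-F(\pi_j)|\le20\Lambda^7\delta^2 .
$$

*Proof.* Let $u$ be a unit vector, and put $Z=\langle u,k\rangle$, where $(k,v)$ is drawn from the softmax distribution on $\mathcal U$. The first two derivatives of $\mathcal A$ along $u$ are

$$
\big(\mathbb EZ,\ \mathrm{Cov}(Z,v)\big),
\qquad
\big(\mathrm{Var}\,Z,\ \mathbb E[(Z-\mathbb EZ)^2(v-\mathbb Ev)]\big).
$$

At every $q$, their norms are at most $2\Lambda^2$ and $3\Lambda^3$, respectively.

Put $\xi=20\Lambda^6\delta^2\le\delta$. We show by induction over layers that the replay is a $\xi$-perturbed run at $\pi_j$. Its label errors are at most $\delta^2\le\xi$.

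Suppose the claim holds before some layer. By stability, the values in that layer have norm at most $2\Lambda$, and each replayed query $q$ is within $\Lambda\delta$ of the query at $\pi_j$. The run at $\pi$ is a $\delta$-perturbed run at $\pi_j$, so $\|q-q_0\|\le2\Lambda\delta$.

The Taylor remainder of $\mathcal A$ at $q$ is thus at most $6\Lambda^5\delta^2$. The errors in the recorded value, derivative and base point add at most $\delta^2+\delta^2+2\Lambda^2\delta^2$. In total, the replay evaluates $\mathcal A(q)$ with error at most $\zeta=10\Lambda^5\delta^2$.

The sigmoid is $1/4$-Lipschitz and $\|\bar v-\bar v'\|\le3\Lambda$. Hence (5) changes by at most $\zeta+3\Lambda\zeta/4\le\xi$. This completes the induction, and stability bounds the error in the prediction by $\Lambda\xi$. ∎

## Appendix B. The Lower Bound on the Pretraining Distribution

In this appendix, implicit constants may depend on $\lambda=\sigma^2$.

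### B.1 Facts about the sphere

Let $n_k$ be the dimension of the space of spherical harmonics of degree $k$, and let $\mu_k$ be the eigenvalue of $\mathcal K=e^{\langle x,x'\rangle-1}$ on that space. We use the standard facts

$$
\binom dk\le n_k\le d^k,\qquad
\sum_kn_k\mu_k=1,\qquad
\mu_k\ge\frac{e^{-1}}{d(d+2)\cdots(d+2k-2)} .
$$

The last bound is the contribution of the $k$-th Taylor term of the exponential. The other terms are positive semidefinite.

Let $p$ be the least integer with $\binom dp\ge2N$. Since $\binom dk\ge d^{k/2}$ for $k\le\sqrt d$, we have $p=O(\ln N/\ln d)$. By (GP), it follows that $(9p)^p=N^{o(1)}$. Minimality gives $d^{p-1}\le p^p\binom d{p-1}\le2Np^p$. Consequently,

$$
n_p\ge2N,\qquad \mu_p\ge e^{-1}(3d)^{-p}\ge N^{-1-o(1)}. \tag{7}
$$

Let $\Pi$ be the projection onto the harmonics of degree $p$, and let $\psi$ be the kernel of $\Pi/\sqrt{n_p}$. Put $\psi_2(a,b)=\mathbb E_x[\psi(a,x)\psi(b,x)]$. Then $\psi_2=\psi/\sqrt{n_p}$ is the kernel of $\Pi/n_p$, and $\psi_2(a,a)=1$. Moreover,

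$$
M:=\mathbb E_x\psi(a,x)^4\le9^p=N^{o(1)}. \tag{8}
$$

Indeed, Gaussian hypercontractivity gives $\mathbb EY^4\le9^p(\mathbb EY^2)^2$ for polynomials $Y$ of degree $p$. For homogeneous $Y$, removing the independent radial factor can only decrease the ratio $\mathbb EY^4/(\mathbb EY^2)^2$.

Finally, let $X$ consist of $n$ random inputs, and let $a,x$ be independent random points. By (1) and exchangeability, the label weight of $x$ in $X\cup x$ has second moment at most $1/(\lambda(n+1))$. By (2),

$$
\mathbb E\,c_X(a,x)^2\le\frac{(1+\lambda)^2}{\lambda(n+1)} . \tag{9}
$$

### B.2 The label weights cannot be compressed

Draw a labelled context and $R$ independent test inputs. Let $c_{-j}$ be the posterior covariance given all context inputs except $b_j$. Put

$$
C_{rj}=c_{-j}(a_r,b_j),\qquad \Delta_j=c_{-j}(b_j,b_j)+\lambda\in[\lambda,1+\lambda].
$$

By (2), $C_{rj}=\Delta_jG_{rj}$.

**Lemma 6.** *There is $\omega_0=N^{o(1)}$ with the following property. Let $Rm\le N$ and $m\le N/2$. Let $\mathcal M$ be any function of the labelled context and the test inputs that takes at most $e^{Rm/\omega_0}$ values. Then every estimate $\widehat C$ computed from $\mathcal M$, $(a_r)$ and $(b_j)$ satisfies*

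$$
\mathbb E\|\widehat C-C\|_{\mathrm F}^2\ge\frac{Rm}{\omega_0N}.
$$

*Proof.* Let $x_1,\dots,x_n$ be the prefix inputs, where $n=N-m\ge N/2$. Define $R\times m$ matrices by

$$
\Psi(x)_{rj}=\psi(a_r,x)\psi(b_j,x),\qquad
\Xi_{rj}=\sum_{i=1}^n\big(\Psi(x_i)_{rj}-\psi_2(a_r,b_j)\big).
$$

Given $a_r$ and $b_j$, the summands are independent and centered, so $\mathbb E\,\Xi_{rj}^2\le N$. We show that $\Xi$ is correlated with $C$ but only weakly correlated with $\widehat C$.

*Step 1: correlation with $C$.* Fix $a=a_r$, $b=b_j$ and $x=x_i$. Let $c$ be the posterior covariance given the other $N-2$ context inputs. Put $\Delta(x)=c(x,x)+\lambda$ and $\beta(x)=\mathbb E_a[c(a,x)\psi(a,x)]$. By (2),

$$
C_{rj}=c(a,b)-c(a,x)c(x,b)/\Delta(x).
$$

The first term does not depend on $x$, and $a,b,x,c$ are independent. Therefore

$$
-\mathbb E\big[C_{rj}\big(\Psi(x)_{rj}-\psi_2(a,b)\big)\big]
=\mathbb E\frac{\beta(x)^2}{\Delta(x)}-\mathbb E\frac{c(a,x)\psi_2(a,b)c(b,x)}{\Delta(x)} . \tag{10}
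$$

The operator with kernel $\psi_2$ has norm $1/n_p$. By (9), the last expectation is at most $\mathbb E\,c(a,x)^2/(\lambda n_p)=O(N^{-2})$.

Now regard $c$ as an integral operator. The operator $\Pi c\Pi$ is positive semidefinite and differs from $\mu_p\Pi$ by an operator of rank at most $N$. Its trace is therefore at least $\mu_p(n_p-N)$, and

$$
\mathbb E_x\beta(x)=\frac{\operatorname{tr}(\Pi c\Pi)}{\sqrt{n_p}}\ge\frac{\mu_p\sqrt{n_p}}2 .
$$

By Jensen's inequality and (7), the right side of (10) is at least $N^{-1-o(1)}$. Summing over $i,r,j$ gives

$$
|\mathbb E\langle C,\Xi\rangle|\ge\gamma Rm\qquad\text{for some }\gamma=N^{-o(1)}. \tag{11}
$$

*Step 2: correlation with $\widehat C$.* We may assume that $\widehat C$ is square integrable. Draw independent copies $x_i'$ of the prefix inputs and independent uniform signs $\tau_i$. Let $(x_i^+,x_i^-)$ equal $(x_i,x_i')$ if $\tau_i=1$, and $(x_i',x_i)$ otherwise. Then $\tau$ is independent of the $\sigma$-field $\mathcal F$ generated by $(a_r)$, $(b_j)$ and $(x_i^\pm)$. Put

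$$
V_i=\Psi(x_i^+)-\Psi(x_i^-),\qquad
\Gamma_{ii'}=\langle V_i,V_{i'}\rangle,\qquad
\bar\tau=\mathbb E[\tau\mid\mathcal F,\mathcal M].
$$

We have $\tau_iV_i=\Psi(x_i)-\Psi(x_i')$. Averaging over the copies, and then conditioning on $(\mathcal F,\mathcal M)$, gives

$$
\mathbb E\langle\widehat C,\Xi\rangle
=\mathbb E\Big\langle\widehat C,\sum_i\tau_iV_i\Big\rangle
=\mathbb E\Big\langle\widehat C,\sum_i\bar\tau_iV_i\Big\rangle . \tag{12}
$$

Pinsker's inequality and the independence of the signs yield

$$
\mathbb E\|\bar\tau\|^2\le2\sum_iI(\tau_i;\mathcal M\mid\mathcal F)\le2I(\tau;\mathcal M\mid\mathcal F)\le2Rm/\omega_0 .
$$

Next we bound $\Gamma$. For fixed $x,x'$, the inner product $\langle\Psi(x),\Psi(x')\rangle$ is a product of two independent sums, with $R$ and $m$ independent terms. Each term has mean $\psi_2(x,x')$ and second moment at most $M$. The second moment of the inner product is thus at most

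$$
Rm\big(M+R\psi_2(x,x')^2\big)\big(M+m\psi_2(x,x')^2\big).
$$

For $x=x'$, this is at most $4M^2(Rm)^2$. For independent $x,x'$, its mean is at most $Rm\,\mathbb E(M+\psi^2)^2\le4M^2Rm$, because $R,m\le n_p$. Each entry of $\Gamma$ is a signed sum of four such inner products. Since $Rm\le N$, we obtain $\mathbb E\|\Gamma\|_{\mathrm F}^2\le128M^2N^2Rm$. Hence

$$
\mathbb E\Big\|\sum_i\bar\tau_iV_i\Big\|_{\mathrm F}^2
=\mathbb E[\bar\tau^\top\Gamma\tau]
\le\sqrt{\mathbb E\|\bar\tau\|^2\,\mathbb E\|\Gamma\|_{\mathrm F}^2}
\le\frac{16MNRm}{\sqrt{\omega_0}} . \tag{13}
$$

*Step 3: conclusion.* Write $\mathbb E\|\widehat C-C\|_{\mathrm F}^2=\eta^2Rm/N$. By (9), $\mathbb E\|C\|_{\mathrm F}^2\le B^2Rm/N$, where $B=(1+\lambda)/\sqrt\lambda$. Split $C=(C-\widehat C)+\widehat C$ in (11). Cauchy–Schwarz, (12) and (13) give

$$
\gamma\le\eta+4\sqrt M\,\omega_0^{-1/4}(\eta+B).
$$

By (8), we can choose $\omega_0=N^{o(1)}$ with $4\sqrt M\omega_0^{-1/4}\le\min\{1,\gamma/(2B)\}$ and $\omega_0\ge16/\gamma^2$. Then $\eta^2\ge\gamma^2/16\ge1/\omega_0$. ∎

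### B.3 Proof of Theorem 1

Let $A$ be a large constant, and set

$$
R=\lceil A\omega_0S\rceil,\qquad m=\lfloor N/R\rfloor,\qquad \delta=\frac1{N\Lambda^7}.
$$

If $\omega$ is a sufficiently large multiple of $\omega_0^2$, the hypothesis $S^2T\le N/\omega$ implies $RT\le m\le N/2$.

Call row $r$ *good* if $(X,a_r)\in\mathcal E$ and $\|y\|_\infty\le\ln N-1$. Each label is Gaussian with variance $1+\lambda$, so a row is good with probability at least $1-2/N$.

Let $\mathcal M$ consist of the set of good rows, their records rounded to Euclidean accuracy $\delta^2$, and numbers $\widehat\Delta_j$ within $1/N$ of $\Delta_j$. The entries of a good record are $O(\Lambda^2+\ln N)$, so each takes $O(\ln(N\Lambda))$ bits. By (6), $\mathcal M$ takes $O((m+RT)S)=O(mS)$ bits. This is at most $Rm/\omega_0$ when $A$ is large, so Lemma 6 applies.

Define $\widehat C_{rj}=\widehat\Delta_j(\mathrm{Replay}_j-\mathrm{Replay}_0)/\delta$ in good rows, using the test input $a_r$. Put $\widehat C_{rj}=0$ in the other rows. Write $\mathrm{err}(y)=F-f^*$. In a good row, Lemma 5 and the linearity of $f^*$ give

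$$
\Big|\frac{\mathrm{Replay}_j-\mathrm{Replay}_0}\delta-G_{rj}\Big|
\le\frac{|\mathrm{err}(y+\delta\mathbf e_j)-\mathrm{err}(y)|}\delta+\frac{40}N .
$$

By (1), the term $40/N$, the rounding of $\Delta_j$, and the rows that are not good together contribute $O(1/N)$ per row to $\mathbb E\|\widehat C-C\|_{\mathrm F}^2$. This is negligible against $m/(\omega_0N)\ge N^{-1/2-o(1)}$. The test inputs are identically distributed, so Lemma 6 gives

$$
\mathbb E\Big[\mathbf 1_{\mathrm{good}}\sum_{j=1}^m\big(\mathrm{err}(y+\delta\mathbf e_j)-\mathrm{err}(y)\big)^2\Big]
=\Omega\Big(\frac{\delta^2m}{\omega_0N}\Big). \tag{14}
$$

Given the inputs, $y\sim\mathcal N(0,K+\lambda I)$. For $\|y\|_\infty\le\ln N$ and $0\le t\le\delta$, the log-densities at $y$ and $y+t\mathbf e_j$ differ by $O(\delta\sqrt N\ln N)=o(1)$. Thus every nonnegative function $\varphi$ of the prompt satisfies

$$
\mathbb E[\mathbf 1_{\mathrm{good}}\,\varphi(y+t\mathbf e_j)]\le2\,\mathbb E[\mathbf 1_{\mathcal E}\,\varphi(y)].
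$$

The $j$-th square in (14) is at most $\delta\int_0^\delta(\partial_j\mathrm{err}(y+t\mathbf e_j))^2\,dt$, so the left side of (14) is at most $2\delta^2\,\mathrm{WErr}$. It is also at most $6m\,\mathrm{Risk}$. Since $m/N=\Omega(1/(\omega_0S))$, both bounds in (3) follow.

For the remaining claims, we may assume that $\mathrm{Risk}$ and $Q$ are finite. Condition on the inputs and on $f$, and expand $\mathrm{err}$ in Hermite polynomials of the noise. Let $\alpha_k$ be the squared norm of its degree-$k$ part, multiplied by $\mathbf 1_{\mathcal E}$ and averaged. Then

$$
\sum_k\alpha_k=\mathrm{Risk},\qquad
\sum_kk\alpha_k=\sigma^2\,\mathrm{WErr},\qquad
\sum_kk(k-1)\alpha_k\le\sigma^4Q .
$$

Since $k\le1+\sqrt{k(k-1)}$, Cauchy–Schwarz gives $\sigma^2\,\mathrm{WErr}\le\mathrm{Risk}+\sigma^2\sqrt{Q\,\mathrm{Risk}}$. This proves (4), and the affine case is $Q=0$. ∎

## Appendix C. The Lower Bound for Arbitrary Weights

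Put $\rho=1/\ln N$, and let $s$ be the least integer with $\rho^s\le1/(100N^3)$. Then $s=o(\ln N)$, $\rho^s=N^{-3-o(1)}$ and $s!\le\rho^{-s}$.

### C.1 A continuous family of prefixes

**Lemma 7.** *Let $d$ and $\lambda$ be as in Theorem 2, and suppose $2s^2Rm+m\le N$. There are unit vectors $(a_r)$ and $(b_j)$, and prefix inputs in the unit ball depending continuously on $\Theta\in[-1,1]^{R\times m}$, such that*

$$
\|\Theta\|_{\max}=1\quad\Longrightarrow\quad\|G(\Theta)-G(-\Theta)\|_{\max}\ge4N^{-15}.
$$

*Proof.* *Step 1: the points.* Take orthogonal subspaces $E_1,E_2$ of dimension $\lfloor d/2\rfloor$, and unit vectors $a_0\in E_1$ and $b_0\in E_2$. Choose unit vectors $a_1,\dots,a_R\in E_1\cap a_0^\perp$ whose pairwise inner products are at most $\rho$ in absolute value. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality, because the dimension exceeds $4\ln^3N$. Choose $b_1,\dots,b_m\in E_2\cap b_0^\perp$ in the same way.

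Define the regular $s$-gon

$$
A_r(\theta)=\Big\{\frac\rho4(\cos\alpha\;a_r+\sin\alpha\;a_0):\ \alpha=\frac{2\pi l+\pi/2-\theta}s,\ l\in[s]\Big\},
$$

and define $B_j(\theta)$ likewise from $b_j$ and $b_0$. For each pair $(r,j)$, the prefix contains the $2s^2$ points of the sumsets

$$
A_r(\Theta_{rj})+B_j(1)\qquad\text{and}\qquad A_r(-\Theta_{rj})+B_j(-1).
$$

These points have squared norm $\rho^2/8$. All remaining prefix inputs are $0$.

*Step 2: the effect of rotating a polygon.* Let $D_r(\theta,z)$ be the mean of $e^{\langle z,x\rangle}$ over $x\in A_r(\theta)$ minus its mean over $A_r(-\theta)$. Define $D_j'$ likewise from $B_j$. Suppose the projection of $z$ onto the plane of $(a_r,a_0)$ has polar coordinates $(t,\varphi)$, with $t\le2$. The Bessel expansion $e^{u\cos\alpha}=I_0(u)+2\sum_{n\ge1}I_n(u)\cos n\alpha$ gives

$$
D_r(\theta,z)=4\sum_{n\ge1}I_{ns}(\rho t/4)\,\sin\big(n(\pi/2-s\varphi)\big)\sin(n\theta).
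$$

The power series of $I_n$ shows that $(u/2)^n/n!\le I_n(u)\le e^{u^2/4}(u/2)^n/n!$. With $\kappa=(\rho/8)^s/s!\ge N^{-6-o(1)}$, it follows that

$$
|D_r(\theta,z)|\le5\kappa t^s,
\qquad
|D_r(\pm1,z)|\ge3\kappa\quad\text{if }(t,\varphi)=(1,0). \tag{15}
$$

The same bounds hold for $D'_j$, with the radius $t'$ of the projection onto the plane of $(b_j,b_0)$.

Let $\phi$ be the feature map of $\mathcal K$. Let $x_i^\pm$ be the $N$ context inputs for the parameter $\pm\Theta$, and put $\Sigma_\pm=\sum_i\phi(x_i^\pm)\otimes\phi(x_i^\pm)$. The contribution of each pair of sumsets factorizes, so

$$
\langle\phi(u),(\Sigma_+-\Sigma_-)\phi(u')\rangle
=s^2e^{-\rho^2/8-(\|u\|^2+\|u'\|^2)/2}\sum_{r',j'}D_{r'}(\Theta_{r'j'},u+u')\,D'_{j'}(1,u+u'). \tag{16}
$$

*Step 3: isolating one entry.* Choose $(r,j)$ with $|\Theta_{rj}|=1$. Let $W=(K+\lambda I)^{-1}$ for the parameter $-\Theta$. Choose a vector $\chi$ supported on the suffix such that $W\chi$ agrees with $\mathbf e_j$ on the suffix. Since $W\succeq I/(2N)$, such a vector exists and satisfies $\|\chi\|_1\le2N^{3/2}$.

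The prefix rows of $(K+\lambda I)W\chi=\chi$ show that the prefix part of $W\chi$ is $-g'$, where $g'$ is the vector of label weights at $b_j$ for the prefix alone. Let $g$ be the vector of label weights at $a_r$ for the parameter $\Theta$. By (1), $\|g\|_1,\|g'\|_1\le N$.

We have $G_{rj'}(\pm\Theta)=\langle\phi(a_r),(\Sigma_\pm+\lambda)^{-1}\phi(b_{j'})\rangle$, and

$$
\begin{aligned}
U&:=\lambda(\Sigma_++\lambda)^{-1}\phi(a_r)=\phi(a_r)-\sum_{i\le N}g_i\phi(x_i^+),\\
U'&:=(\Sigma_-+\lambda)^{-1}\sum_{j'}\chi_{j'}\phi(b_{j'})=\phi(b_j)-\sum_{i\le N-m}g_i'\phi(x_i^-).
\end{aligned}
$$

The resolvent identity gives

$$
\lambda\sum_{j'}\chi_{j'}\big(G_{rj'}(-\Theta)-G_{rj'}(\Theta)\big)=\langle U,(\Sigma_+-\Sigma_-)U'\rangle . \tag{17}
$$

Expand the right side using (16). The main term has $u=a_r$, $u'=b_j$ and $(r',j')=(r,j)$. Every other term has $tt'\le\rho$:

- If $u$ is a context input, the $E_1$-component of $u+u'$ has norm at most $\rho/2$, and $t'\le2$.
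- If $u=a_r$ and $u'$ is a prefix input, then $t\le2$ and $t'\le\rho/4$.
- If $u=a_r$, $u'=b_j$ and $(r',j')\ne(r,j)$, then $tt'=|\langle a_r,a_{r'}\rangle\langle b_j,b_{j'}\rangle|\le\rho$.

By (15), the absolute value of (17) is at least

$$
s^2e^{-\rho^2/8}\kappa^2\big(9/e-25(N+1)^2Rm\rho^s\big)\ge2\kappa^2 .
$$

Since $\lambda\|\chi\|_1\le2N^{5/2}$, some entry of $G(\Theta)-G(-\Theta)$ has absolute value at least $N^{-29/2-o(1)}\ge4N^{-15}$. ∎

### C.2 Proof of Theorem 2

Take $R=3P$ and $m=3PT$. Then $2s^2Rm+m\le21s^2P^2T\le N$, so Lemma 7 applies.

Set all labels to zero. The records for the $R$ test inputs depend continuously on $\Theta$. By (6), they comprise at most $6P^2T<Rm$ numbers. The Borsuk–Ulam theorem states that a continuous map from the boundary of $[-1,1]^k$ to $\mathbb R^{k-1}$ takes the same value at some pair of opposite points. Hence some $\Theta$ with $\|\Theta\|_{\max}=1$ has the same records as $-\Theta$.

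By Lemma 7, choose $(r,j)$ with $|G_{rj}(\Theta)-G_{rj}(-\Theta)|\ge4N^{-15}$. Let $\Lambda$ be a stability constant for the compact set of prompts with inputs in the unit ball and $\|y\|_\infty\le1$. Put $\delta=N^{-15}/(20\Lambda^7)$, and consider the two prompts with parameters $\pm\Theta$, labels $\delta\mathbf e_j$ and test input $a_r$.

Their replays coincide. By Lemma 5, their predictions differ by at most $40\Lambda^7\delta^2=2N^{-15}\delta$. Their KRR values differ by at least $4N^{-15}\delta$. One of the two errors is therefore at least $N^{-15}\delta$. ∎

## Appendix D. Construction of Transformers

For $n\le N$ examples, we implement Richardson iteration with variable steps:

$$
w^0=0,\qquad w^t=w^{t-1}+\eta_t\big(y-(K+\lambda I)w^{t-1}\big),\quad t\in[J]. \tag{18}
$$

Call a schedule $\eta_t\in(0,1]$ *admissible* if every product of consecutive matrices $I-\eta_t(K+\lambda I)$ has norm at most $2N$, and the full product has norm at most $\epsilon/N^2$. In both settings of Theorem 3, admissibility gives

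$$
|\langle k_a,w^J\rangle-f^*|\le\frac{\epsilon\|y\|_\infty}{N\lambda}\le\frac\epsilon2\|y\|_\infty , \tag{19}
$$

where $f^*$ is the KRR prediction from these $n$ examples.

### D.1 Step sizes

For $\lambda=\lambda_0N$, the constant step $1/(N+\lambda)$ is admissible with $J=O(\ln(N/\epsilon))$. Fixed $\lambda$ requires more care.

**Lemma 8.** *Under (GP), for each $n\le N$ there is a deterministic schedule that is admissible with probability at least $1-1/N$. Its length is at most $N^{o(1)}\ln(1/\epsilon)$, uniformly in $n$.*

*Proof.* Put $\ell=\lceil\ln\ln N\rceil$ and $\theta=N^{-1/\ell}$. Then $1/\theta=N^{o(1)}$, and $1/\theta$ exceeds every fixed power of $\ln N$.

*Step 1: the spectrum is clustered.* We use Theorem 5.41 of Vershynin (2010). If an $n\times r$ matrix has independent isotropic rows of norm $\sqrt r$, its singular values lie within $t\sqrt r$ of $\sqrt n$, except with probability $2re^{-ct^2}$ for an absolute $c>0$. We take $t=\ln^2N$ and apply this to matrices of spherical harmonics evaluated at the inputs.

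Write $K=\sum_kK_k$ according to harmonic degree. Call $k$ *low* if $n\mu_k\ge\theta^{-3}$. The low degrees have total dimension at most $n\theta^3$. Hence the nonzero eigenvalues of their sum are the numbers $n\mu_k$, up to factors between $(1-t\theta^{3/2})^2$ and $(1+t\theta^{3/2})^2$.

Each other degree $k\le\ln N$ has $\|K_k\|\le2\mu_k(n+t^2n_k)\le2\theta^{-3}+2t^2$. The degrees above $\ln N$ have total trace at most $N\sum_{l>\ln N}1/l!\le1$. The dimensions to which we apply the concentration bound are $e^{O(\ln^2N)}$, so all these estimates hold with probability at least $1-1/N$.

Let $\nu_1\ge\dots\ge\nu_r$ list the numbers $n\mu_k$ that are at least $\theta^{-5}$. We have $r\le p$, because $n_k\ge2N$ for $p\le k\le\ln N$. By Weyl's inequality, every eigenvalue of $K+\lambda I$ lies in a *cluster* $[(1-\theta)\nu_i,(1+\theta)\nu_i]$ or in $[\lambda,2\theta^{-5}]$.

*Step 2: the schedule.* Put $\nu_{r+1}=2\theta^{-5}$. Starting from the empty sequence $\mathsf W_0$, define by concatenation

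$$
\mathsf W_i=\mathsf W_{i-1}^{\,\ell+2}\ (1/\nu_i)\ \mathsf W_{i-1}^{\,\ell+2},\qquad i\in[r+1].
$$

Associate to a sequence of steps the function $\prod_t|1-\eta_tx|$ on the spectrum. We claim that $\mathsf W_i$ is at most $\theta$ on the first $\min(i,r)$ clusters, and that all its initial and final segments are at most $1$ everywhere.

On the first $i-1$ clusters, the middle step contributes at most $2N$, and each side contributes at most $\theta^{\ell+2}\le\theta/(2N)$. Elsewhere the middle step contributes at most $1$, and on cluster $i$ it contributes at most $\theta$. The claim follows by induction.

In particular, $\mathsf W_{r+1}$ is at most $1-\lambda\theta^5/2$ on the spectrum. Its length is at most $(2\ell+5)^{p+1}=N^{o(1)}$. Repeat it $\lceil2\lambda^{-1}\theta^{-5}\ln(N^2/\epsilon)\rceil$ times. Every consecutive segment of the result is a concatenation of initial and final segments of the $\mathsf W_i$ and at most one further step. Its product is therefore at most $2N$. ∎

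### D.2 Kernel sums by softmax attention

As in Yan et al., the embedding includes $\|x\|^2$. Suppose a position holds a point $x$ and a scalar $\beta$. It sees the start token and at most $N$ positions holding pairs $(x_j,w_j)$. Use the query $(x,1,-\|x\|^2/2,\beta)$, the keys $(x_j,-\|x_j\|^2/2,1,0)$ and the values $w_j$. Give the start token the key $(0,0,0,1)$ and the value $0$. This *kernel head* outputs

$$
\frac{\sum_j\mathcal K(x,x_j)w_j}{e^\beta+Z},\qquad Z=\sum_j\mathcal K(x,x_j)\in[0,N].
$$

We choose $\beta$ to make the denominator nearly constant. In a preparatory layer, the same head with $\beta=0$, and with the indicator of the start token as its value, returns $u=1/(1+Z)$. An MLP then stores as $\beta$ a piecewise linear interpolant of $\ln(2N+1-1/u)$ on $[1/(N+1),1]$, extended by constants. With $O(N/\zeta)$ ReLU units, the interpolant has error at most $\zeta\le1$ and Lipschitz constant at most $4N$.

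After multiplication by $2N$, the kernel head returns $\sum_j\mathcal K(x,x_j)w_j$ times a factor in $[e^{-\zeta},e^\zeta]$. This factor does not depend on the labels.

### D.3 Proof of Theorem 3

**Encoders.** Example $i$ stores $w_i^t$. One layer prepares $\beta$. Each of the next $J$ layers applies a kernel head to the examples and then the linear update (18). A last kernel head at the test position evaluates $\langle k_a,w^J\rangle$.

**Decoders.** Place $J$ consecutive groups of scratch positions after the $n$ examples. Each group has $\lceil n/h\rceil$ positions with $h$ slots each, and it assigns one slot to each example.

The first layer copies the examples into their slots, using $h$ heads that each see one position. The second layer prepares the numbers $\beta$ for all later kernel heads. In layer $t+2$, group $t$ computes $w^t$. Group $1$ sets $w^1=\eta_1y$. For $t>1$, it uses $h$ heads to copy $w_i^{t-1}$ from group $t-1$. It also uses one kernel head for each of the $h^2$ pairs of slot indices, and adds their outputs to obtain $Kw^{t-1}$. Finally, the last position evaluates $\langle k_a,w^J\rangle$ with $h$ kernel heads. Thus $L=J+3$ and $H=h^2+h$.

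For (c), take $n=N$ and $h=1$, and use pause tokens as the scratch positions. One further pause token copies $a$ in the first layer and makes the prediction.

In all these networks the prediction is linear in $y$, and each state update is a one-hidden-layer ReLU map determined by the role of the position. The maps can be shared across positions, since role indicators and large negative biases switch off the units of the other roles on bounded states.

**Accuracy and stability.** Suppose $z^0=0$ and $z^t=(I-\eta_t(K+\lambda I))z^{t-1}+r^t$. Admissibility gives $\max_t\|z^t\|\le2NJ\max_t\|r^t\|$. Therefore

$$
\|r^t\|\le\alpha+\frac{\|z^{t-1}\|}{4NJ}\ \text{ for all }t
\quad\Longrightarrow\quad
\max_t\|z^t\|\le4NJ\alpha . \tag{20}
$$

The network runs (18) with each kernel entry changed by at most $2\zeta$. Take $\zeta=\epsilon(NJ)^{-A}$ for a large constant $A$. By (20), the network's iterates have norm at most $4NJ\|y\|$. A second application shows that they differ from the exact iterates by at most $2N\zeta(4NJ)^2\|y\|$. Together with (19), this gives $|F-f^*|\le\epsilon\|y\|_\infty$.

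Now let $\|y\|_\infty\le\ln N$ and $\xi\le(NJ)^{-A}$. In a $\xi$-perturbed run, the copied data change by at most $2\xi$ and each $\beta$ changes by $O(N\xi)$. The effective kernel entries thus change by $O(N\xi)$, and each update acquires a further additive error of $O(N^2\xi)$ per coordinate. Applying (20) to the difference between the two runs bounds that difference by $(NJ)^{O(1)}\xi$. All queries, keys and values have norm at most $(NJ)^{O(1)}$. This proves stability, and with Section D.1 it proves (a), (b) and (c).

**Part (d).** Take $\epsilon=1/N$, and let $J_0=N^{o(1)}$ be an integer bound on the length of the schedule in Lemma 8. Put $m=J_0\lceil N/h\rceil$. If $m>N/2$, then $h\le N^{o(1)}$, and the zero predictor suffices because its risk is at most $1$.

Otherwise, ignore the data in the last $m$ example positions and use them as scratch positions for the first $n=N-m$ examples. Let $f_i^*$ and $c_i$ be the posterior mean and covariance given the first $i$ examples. By (2) and (9),

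$$
\mathbb E(f_n^*-f_N^*)^2
=\mathbb E[c_n(a,a)-c_N(a,a)]
\le\sum_{i=n}^{N-1}\frac{\mathbb E\,c_i(a,x_{i+1})^2}{\lambda}
=O(m/N).
$$

On a typical set, $F-f_n^*$ is a linear form in $y$ whose coefficients have $\ell_1$-norm at most $\epsilon$. Its mean square there is at most $(1+\lambda)\epsilon^2$. Hence $\mathrm{Risk}=O(m/N)\le N^{o(1)}/h$, while $P=(J+3)(h^2+h)(d+5)^2\le N^{o(1)}h^2$. ∎
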